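\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Remark}{Remark}

\title{A Short Proof of the Capacity of Symmetric Private Information Retrieval under Arbitrary Collusion and Eavesdropping Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the capacity theorem of Cheng, Liu and Kang for symmetric private information retrieval (SPIR) from replicated servers under arbitrary collusion and eavesdropping patterns. The setting is theirs: at least two messages, zero-error decoding, perfect privacy, every server in some colluding set, and no colluding or eavesdropping set containing all the servers. The capacity is $1-1/F^*$ when the common randomness per message symbol is at least $1/(F^*-1)$, and zero otherwise, where $F^*$ is the value of a linear program built from the two patterns. For the converse, we observe that the chain-rule terms of the entropy of the answers, once rescaled, form a feasible point of this same program. One inequality then bounds both the rate and the randomness, with no dual program, Shearer-type lemma or duality theorem. For achievability, we write the known scheme in parity-check form, which reduces its verification to one identity and one property of Vandermonde matrices.
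\end{abstract}

\section{Introduction}
A query to a remote database puts two parties at risk. The user may reveal what it is looking for, and the owner of the data may reveal more than was requested, either to the user or to someone listening on the network. It is natural to ask how much communication and shared randomness are needed to remove these risks.

Private information retrieval (PIR), introduced by Chor \emph{et al.}~\cite{CGKS}, addresses the first risk. A user fetches one of $K$ messages held by each of $N$ servers, and no single server may learn which. Sun and Jafar~\cite{SJpir} showed that the largest ratio of message size to download, called the capacity, is $(1+1/N+\cdots+1/N^{K-1})^{-1}$. Symmetric PIR (SPIR)~\cite{GIKM} also hides the other messages from the user. For $K,N\geq2$, its capacity is~\cite{SJspir}
\begin{align}
C_{\text{SPIR}}=\begin{cases}1-\dfrac1N & \text{if }\rho\geq\dfrac1{N-1},\\[1ex] 0&\text{otherwise},\end{cases}\label{eq:spir}
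\end{align}
where $\rho$ is the servers' common randomness per message symbol. Wang and Skoglund~\cite{WS} let any $T$ servers collude and any $E$ servers be tapped, with $1\leq\max\{T,E\}<N$, and obtained \eqref{eq:spir} with $N/\max\{T,E\}$ in place of $N$.

Arbitrary families of colluding sets were introduced by Tajeddine \emph{et al.}~\cite{Taj}, and Yao, Liu and Kang~\cite{YLK} expressed the corresponding PIR capacity for replicated servers through a linear program. Cheng, Liu and Kang~\cite{CLK} then treated SPIR with arbitrary families of both colluding and eavesdropping sets. For $K\geq2$, if every server is in some colluding set and no set in either family contains all the servers, they showed that \eqref{eq:spir} holds with the value $F^*$ of a linear program in place of $N$. Their converse imports two entropy inequalities from~\cite{WS}. It averages each of them with weights taken from a second linear program, applies a Shearer-type inequality proved in~\cite{YLK}, and finally matches the two programs by strong duality.

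Several other works are closely related. Song and Hayashi~\cite{SH}, in a model without eavesdroppers, convert SPIR protocols into non-perfect secret sharing schemes, and linear secret sharing schemes back into SPIR protocols. Cheng and Yeung~\cite{CY} give key-size bounds of fractional-covering type for networks with arbitrary wiretap sets. The recent analysis of PIR under arbitrary collusion by Dornadula \emph{et al.}~\cite{DPKK} also proceeds through the dual program and the fractional Shearer inequality~\cite{MT}.

In this paper, we prove the theorem of~\cite{CLK} under its original hypotheses with a single linear program. A feasible point of the program says how much to download from each server. Conversely, any scheme yields a feasible point: record how much entropy each answer adds to the preceding ones, and rescale. Apart from the basic rules for entropy, we use only that square Vandermonde matrices with distinct nodes are invertible, and that a linear function on a rational polytope has a rational maximizer.

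\section{System Model}\label{sec:model}
We use the model of~\cite{CLK}. Fix a prime power $q$, and measure entropy in base $q$. Each of $N$ servers stores $W=(W_1,\ldots,W_K)$, where $K\geq2$ and the messages are independent and uniform on $\mathbb F_q^L$. The length $L\geq1$ is chosen with the scheme. The servers also share a random variable $S$.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q_1^{[\theta]},\ldots,Q_N^{[\theta]})$, where $Q^{[\theta]}$, $W$ and $S$ are mutually independent. Server $n$ returns a function $A_n^{[\theta]}$ of $(Q_n^{[\theta]},W,S)$. All variables are discrete, and the answers have finite entropy. We write $A^{[\theta]}$ for the list of all answers and $W_{\bar\theta}$ for the messages other than $W_\theta$. A set of servers used as a subscript selects the queries or answers of those servers.

The collusion pattern $\mathcal P_c$ and the eavesdropping pattern $\mathcal P_e$ are families of subsets of $[1:N]$, and $\mathcal P_e$ may be empty. As in~\cite{CLK}, we assume throughout that every server belongs to some set of $\mathcal P_c$, and that neither family contains the set $[1:N]$. A scheme must meet four conditions for every $\theta$.
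\begin{enumerate}
\item Correctness:
\begin{align}
H(W_\theta\mid A^{[\theta]},Q^{[\theta]})=0.\label{eq:correct}
\end{align}
\item Database privacy against the user:
\begin{align}
I(W_{\bar\theta};A^{[\theta]},Q^{[\theta]})=0.\label{eq:db}
\end{align}
\item User privacy, where $\sim$ denotes equality in distribution:
\begin{align}
(Q_{\mathcal T}^{[\theta]},A_{\mathcal T}^{[\theta]},W,S)\sim(Q_{\mathcal T}^{[1]},A_{\mathcal T}^{[1]},W,S),\quad \mathcal T\in\mathcal P_c.\label{eq:user}
\end{align}
\item Database privacy against the eavesdropper:
\begin{align}
I(W;A_{\mathcal E}^{[\theta]},Q_{\mathcal E}^{[\theta]})=0,\quad \mathcal E\in\mathcal P_e.\label{eq:eve}
\end{align}
\end{enumerate}
The rate and the relative amount of common randomness are
\begin{align*}
R=\frac{L}{\sum_{n=1}^N H(A_n^{[\theta]})},\qquad \rho=\frac{H(S)}{L}.
\end{align*}
By \eqref{eq:user}, $R$ is the same for all $\theta$. The capacity $C_\rho(\mathcal P_c,\mathcal P_e)$ is the supremum of $R$ over the schemes with the given $\rho$, and is zero if there are none.

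The joint pattern is $\mathcal P_J=\mathcal P_c\cup\mathcal P_e$. Only its maximal members are kept in~\cite{CLK}. This makes no difference to the program below, in which the other members give redundant constraints.

\section{Main Results}
\begin{Theo}[Cheng, Liu and Kang~\cite{CLK}]\label{thm:main}
Let $K\geq2$, let $\mathcal P_c$ cover $[1:N]$, and suppose that $[1:N]\notin\mathcal P_J$. Then, for every prime power $q$,
\begin{align}
C_\rho(\mathcal P_c,\mathcal P_e)=\begin{cases}1-\dfrac1{F^*}&\text{if }\rho\geq\dfrac1{F^*-1},\\[1ex] 0&\text{otherwise},\end{cases}\label{eq:capacity}
\end{align}
where $F^*$ is the value of the linear program
\begin{align*}
\text{(LP)}\qquad \max_{\mathbf y\geq\mathbf 0}\ \sum_{n=1}^N y_n\quad\text{subject to}\quad\sum_{n\in\mathcal N}y_n\leq1\ \text{ for all }\mathcal N\in\mathcal P_J.
\end{align*}
\end{Theo}

Since $\mathcal P_J$ covers $[1:N]$, the feasible region of (LP) is a polytope inside $[0,1]^N$. Its defining inequalities have integer coefficients, so the maximum is attained at a rational vertex. The hypotheses force $N\geq2$ and make the constant vector with entries $1/(N-1)$ feasible, so $F^*>1$.

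The next section turns an optimal point of (LP) into a scheme, and then turns an arbitrary scheme into a feasible point. Two remarks explain what is borrowed and where the proof saves work.

\begin{Remark}\normalfont
The scheme is essentially that of~\cite{WS,CLK}, including the allocation of downloads in proportion to $\mathbf y$ from~\cite{YLK,CLK}. It also fits the linear construction of~\cite{SH}. We describe it by the coset coding of Ozarow and Wyner~\cite{OW}. The queries, the common randomness and the answers then become random solutions of linear systems with the same matrix, and one property of that matrix serves against both the colluding servers and the eavesdropper.
\end{Remark}

\begin{Remark}\normalfont
Step 1 of the converse is the standard SPIR argument of~\cite{SJspir,WS}, which we prove in full. The first inequality in \eqref{eq:key} is also classical. It underlies Edmonds' greedy construction for polymatroids~\cite{Edm} and the chain-rule proof of Shearer's lemma~\cite{Rad,MT}. The simplification is to read \eqref{eq:key} directly as feasibility in (LP), so that no fractional cover is ever chosen and duality is not needed. In addition, the randomness bound follows in one line from the same estimate as the rate bound, whereas~\cite{WS,CLK} obtain it from a second family of inequalities and a second averaging.
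\end{Remark}

\section{Proofs}
We omit the superscript $[\theta]$ when only one index is involved.

\subsection{Achievability}
\begin{Theo}\label{thm:ach}
Under the hypotheses of Theorem~\ref{thm:main}, there is a scheme with $\rho=1/(F^*-1)$ and $R\geq1-1/F^*$.
\end{Theo}

\begin{IEEEproof}
Take a rational optimal point $\mathbf y$ of (LP) and a positive integer $t$ for which all $ty_n$ are integers. Put $d=tF^*$ and $\ell=d-t\geq1$. Divide the coordinates $1,\ldots,d$ among the servers so that Server $n$ owns $ty_n$ of them. Each set in $\mathcal P_J$ then owns at most $t$ coordinates.

Choose $m\geq1$ with $q^m\geq d$. Let $\mathbb F=\mathbb F_{q^m}$ and $L=m\ell$, and regard each message as a uniform vector in $\mathbb F^\ell$. Let $\mathbf V=(\alpha_j^{i-1})$ be an $\ell\times d$ Vandermonde matrix with distinct nodes $\alpha_1,\ldots,\alpha_d\in\mathbb F$. Any $\ell$ of its columns form an invertible matrix, so any assignment of values to $t$ coordinates extends to exactly one solution of $\mathbf Vx=b$. Hence:
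\begin{quote}
$(*)$ For every $b\in\mathbb F^\ell$, the system $\mathbf Vx=b$ has $|\mathbb F|^t$ solutions, and any $t$ or fewer coordinates of a uniformly random solution are jointly uniform.
\end{quote}

View $W$ as a column in $\mathbb F^{K\ell}$, and let $\mathbf E_\theta$ be the $\ell\times K\ell$ selection matrix with $\mathbf E_\theta W=W_\theta$. The user draws $Q\in\mathbb F^{d\times K\ell}$, and the servers draw $S\in\mathbb F^d$, uniformly and independently subject to
\begin{align*}
\mathbf VQ=\mathbf E_\theta,\qquad \mathbf VS=0.
\end{align*}
Each server receives the rows of $Q$ that it owns and returns the corresponding entries of
\begin{align*}
A=QW+S.
\end{align*}
Since $\mathbf VQW=W_\theta$ and $S$ is uniform on the kernel of $\mathbf V$,
\begin{align}
\text{given $(Q,W)$, the vector $A$ is a uniform solution of $\mathbf Vx=W_\theta$.}\label{eq:coset}
\end{align}
The four conditions now follow.
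\begin{enumerate}
\item The user computes $\mathbf VA=W_\theta$. This gives \eqref{eq:correct}.
\item By \eqref{eq:coset}, the law of $A$ given $(Q,W)$ depends only on $W_\theta$. As $W_{\bar\theta}$ is independent of $(Q,W_\theta)$, it is independent of $(Q,W_\theta,A)$. This gives \eqref{eq:db}.
\item The columns of $Q$ are independent, and $(*)$ applies to each. So for $\mathcal T\in\mathcal P_c$, the matrix $Q_{\mathcal T}$ is uniform whatever $\theta$ is. It is independent of $(W,S)$, and $A_{\mathcal T}=Q_{\mathcal T}W+S_{\mathcal T}$. This gives \eqref{eq:user}.
\item For $\mathcal E\in\mathcal P_e$, \eqref{eq:coset} and $(*)$ show that $A_{\mathcal E}$ is uniform given $(Q,W)$. So $A_{\mathcal E}$, $Q$ and $W$ are mutually independent. This gives \eqref{eq:eve}.
\end{enumerate}
Finally, $H(S)=mt$ and $\sum_nH(A_n)\leq md$. Therefore $\rho=t/\ell=1/(F^*-1)$ and $R\geq\ell/d=1-1/F^*$.
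\end{IEEEproof}

\subsection{Converse}
\begin{Theo}\label{thm:conv}
Under the hypotheses of Theorem~\ref{thm:main}, every scheme has $R\leq1-1/F^*$ and $\rho\geq1/(F^*-1)$.
\end{Theo}

\begin{IEEEproof}
Fix $\theta$ and put $D=H(A\mid Q)$.

\emph{Step 1: No set $\mathcal N\in\mathcal P_J$ sees anything about $W_\theta$.} If $\mathcal N\in\mathcal P_e$, then $I(W_\theta;A_{\mathcal N},Q_{\mathcal N})=0$ by \eqref{eq:eve}. If $\mathcal N\in\mathcal P_c$, choose $k\neq\theta$. Then \eqref{eq:user}, followed by \eqref{eq:db} for the index $k$, gives
\begin{align*}
I(W_\theta;A_{\mathcal N}^{[\theta]},Q_{\mathcal N}^{[\theta]})=I(W_\theta;A_{\mathcal N}^{[k]},Q_{\mathcal N}^{[k]})=0.
\end{align*}
Since $Q$ is independent of $(W,S)$ and $A_{\mathcal N}$ is a function of $(Q_{\mathcal N},W,S)$, the law of $(W,A_{\mathcal N})$ given $Q$ depends only on $Q_{\mathcal N}$. Thus, in both cases,
\begin{align}
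I(W_\theta;A_{\mathcal N}\mid Q)=I(W_\theta;A_{\mathcal N}\mid Q_{\mathcal N})=0.\label{eq:blind}
\end{align}

\emph{Step 2: The chain rule gives a feasible point.} Let
\begin{align*}
h_n=H(A_n\mid A_1,\ldots,A_{n-1},Q)\geq0,\qquad\text{so that}\qquad\sum_{n=1}^Nh_n=D.
\end{align*}
For every $\mathcal N\in\mathcal P_J$,
\begin{align}
\sum_{n\in\mathcal N}h_n\leq H(A_{\mathcal N}\mid Q)=H(A_{\mathcal N}\mid W_\theta,Q)\leq H(A\mid W_\theta,Q)=D-L.\label{eq:key}
\end{align}
For the first inequality, drop the answers outside $\mathcal N$ from the conditioning in each $h_n$ and apply the chain rule. The first equality is \eqref{eq:blind}. The last holds because $I(W_\theta;A\mid Q)=H(W_\theta\mid Q)=L$ by \eqref{eq:correct}.

As $D\geq L>0$, some $h_n$ is positive. That server lies in a set of $\mathcal P_J$, so $D-L>0$. By \eqref{eq:key}, the point $y_n=h_n/(D-L)$ is feasible for (LP). Hence $D/(D-L)\leq F^*$, that is,
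\begin{align}
D\geq\frac{F^*}{F^*-1}\,L.\label{eq:D}
\end{align}

\emph{Step 3: Both costs are bounded through $D$.} We have
\begin{align*}
D\leq\sum_{n=1}^NH(A_n)=\frac LR,\qquad D=H(A\mid W_{\bar\theta},Q)\leq H(W_\theta,S)=(1+\rho)L.
\end{align*}
The second chain uses \eqref{eq:db}, and then the fact that $A$ is a function of $(W_\theta,S)$ once $(W_{\bar\theta},Q)$ is given. With \eqref{eq:D}, these give $R\leq1-1/F^*$ and $\rho\geq1/(F^*-1)$.
\end{IEEEproof}

\subsection{Capacity}
If $\rho<1/(F^*-1)$, Theorem~\ref{thm:conv} leaves no scheme, so the capacity is zero. Otherwise, Theorem~\ref{thm:conv} bounds the rate by $1-1/F^*$, and Theorem~\ref{thm:ach} attains this rate. Any surplus in $\rho$ is absorbed by appending an independent, unused variable to $S$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{PIR with an Arbitrary Eavesdropping Pattern}
The same feasible-point argument covers the companion result of~\cite{CLK}, in which the user is allowed to learn about the other messages.

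\begin{Theo}\label{thm:pir}
Assume the hypotheses of Theorem~\ref{thm:main}, and suppose also that each colluding set is contained in some eavesdropping set. Then \eqref{eq:capacity} remains the capacity when condition \eqref{eq:db} is dropped.
\end{Theo}

\begin{IEEEproof}
The scheme of Theorem~\ref{thm:ach} still applies. The eavesdropping sets now cover $[1:N]$, and their constraints imply all the others in (LP). For these sets, Steps 1 and 2 do not use \eqref{eq:db}, so \eqref{eq:D} and the rate bound persist. By \eqref{eq:eve}, Step 1 also holds for them with $W$ in place of $W_\theta$. Thus
\begin{align*}
\sum_{n\in\mathcal E}h_n\leq H(A_{\mathcal E}\mid Q)=H(A_{\mathcal E}\mid W,Q)\leq H(S),\quad\mathcal E\in\mathcal P_e.
\end{align*}
As before, $H(S)>0$ and the point $y_n=h_n/H(S)$ is feasible. Therefore $H(S)\geq D/F^*\geq L/(F^*-1)$.
\end{IEEEproof}

When the colluding sets are singletons, this is \cite[Theorem 4]{CLK}. The extra hypothesis then says that every server can be tapped, which the program in that theorem needs in order to be bounded.

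\section{Conclusions}
We have reproved the SPIR capacity theorem of~\cite{CLK}, in its original setting, by passing in both directions between schemes and points of one linear program. An optimal point allocates the coordinates of a coset code to the servers, and the chain rule extracts a feasible point from any scheme. The converse treats colluding and eavesdropping sets differently only in Step 1, which explains why the capacity depends on the two patterns only through their union.

\appendices
\section{An Illustrative Example}
We adapt the example of~\cite{CLK} to four servers. Let $q=5$, $K\geq2$, $\mathcal P_c=\{\{1,4\},\{2,4\},\{3,4\}\}$ and $\mathcal P_e=\{\{1,2,3\}\}$. Every feasible point of (LP) satisfies
\begin{align*}
3\sum_{n=1}^4y_n=2(y_1+y_2+y_3)+\sum_{n=1}^3(y_n+y_4)\leq5,
\end{align*}
with equality at $\mathbf y=\frac13(1,1,1,2)$. So $F^*=5/3$, and we may take $t=3$, $d=5$, $\ell=L=2$ and
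\begin{align*}
\mathbf V=\begin{bmatrix}1&1&1&1&1\\0&1&2&3&4\end{bmatrix}.
\end{align*}
Servers 1, 2 and 3 own one coordinate each, and Server 4 owns the last two, so every set in $\mathcal P_J$ owns three. The user downloads five symbols and decodes the two symbols $\mathbf VA=W_\theta$. This gives $R=2/5$ and $\rho=3/2$.

Now apply the converse to this scheme. Given $Q$, the vector $A$ is uniform on $\mathbb F_5^5$. Hence $(h_1,\ldots,h_4)=(1,1,1,2)$ and $D-L=3$, and Step 2 returns the point $\mathbf y$ from which the scheme was built.

\end{document}
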